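# The Complexity of Affine Autoepistemic Logic with Few Non-Affine Connectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Creignou, Meier, Thomas and Vollmer showed that autoepistemic reasoning takes polynomial time when all Boolean connectives are affine. We determine how far this extends if a few occurrences of other connectives, of unbounded arity, are admitted. Let these connectives come from any class of Boolean functions closed under affine substitutions. If its members are functions of boundedly many quadratic polynomials over $\mathbb F_2$, then expansion existence, brave reasoning, cautious reasoning and counting take polynomial time for every fixed number of occurrences. For every other such class, two occurrences make the decision problems NP-hard or coNP-hard and the counting problem #P-hard. The lower bound rests on a structure theorem: every class of the second kind contains all conjunctions, all disjunctions or all cubic polynomials. For explicitly written conjunctions the threshold is exact, as one occurrence is tractable.

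## 1 Introduction

Moore's autoepistemic logic [15] describes an agent whose premises may refer to its own beliefs through an operator $L$. The possible belief sets are called stable expansions, and deciding whether one exists is $\Sigma_2^p$-complete [6, 16]. Creignou, Meier, Thomas and Vollmer [4] classified this problem, along with reasoning and counting, for every finite set of Boolean connectives. Their principal tractable case is the affine fragment, which they solve by two rounds of Gaussian elimination. Unrestricted use of any further connective restores the full complexity.

This leaves open how much non-linearity an efficient algorithm can absorb. Suppose that a knowledge base of size $N$ is affine except for $k$ occurrences of connectives from a class $\mathcal F$, such as long conjunctions or counting constraints. For which $\mathcal F$ and $k$ does reasoning remain tractable?

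We consider all classes $\mathcal F$ closed under affine substitutions, and we prove that only three cases occur.

1. The members of $\mathcal F$ are functions of boundedly many linear forms. Then time $2^{O(k)}N^{O(1)}$ suffices.
2. They are functions of boundedly many quadratic polynomials, but case 1 fails. Then every fixed $k$ is tractable. Under the Exponential Time Hypothesis (ETH), the optimal exponent of $N$ is $\Theta(k)$.
3. For all remaining classes, expansion existence is NP-hard for $k=2$.

Hence, unless $\mathrm P=\mathrm{NP}$, a closed class that is tractable for two occurrences is tractable for any fixed number of them. The same three cases govern brave reasoning, cautious reasoning and counting. The hardness is caused by introspection. With any fixed number of explicit conjunctions, classical implication stays in P, whereas expansion existence is in P for one conjunction and NP-complete for two.

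The main difficulty is to show that no class lies between cases 2 and 3. We prove that every class in case 3 contains all conjunctions, all disjunctions or all cubic polynomials. No bound on the degree or the Fourier spectrum of its members is assumed.

Work following [4] has studied structural parameters such as treewidth [14]. Krebs and Meier [12] proved NP-hardness of affine satisfiability with two S5 modalities. We know of no earlier classification by the number of non-affine connectives. In the direction of our structure theorem, Cheung, Hatami, Zhao and Zilberstein [3] derive structure from forbidden affine restrictions under an additional bound on the approximate spectral norm.

Our proof adapts ideas from topological dynamics. These are Furstenberg's description of distality by recurrence [5], its finitary form due to Bergelson and Leibman [1], the cubes of Host, Kra and Maass [10] (see [8] for general groups), and the study of cubes in enveloping semigroups [18]. We prove the facts about cubes that we need.

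Sections 2 and 3 fix notation and recall the logic. Section 4 proves the structure theorem and classifies the decision problems. Section 5 treats counting, and Section 6 lists what remains open.

## 2 Preliminaries

We use the classes P, NP, coNP, W[1], FP and #P. A reduction is *parsimonious* if it preserves the number of solutions. By [11], ETH implies that for some $\varepsilon>0$ no algorithm decides 3SAT with $t$ clauses in time $2^{\varepsilon t}t^{O(1)}$.

Truth values are identified with $\mathbb F_2$. A *flat* is a possibly empty affine subspace. *Quadratic* and *cubic* mean of degree at most two and three. A *period* of a function $f$ is a vector $h$ with $f(x+h)=f(x)$ for all $x$.

A *minor* of $f\colon\mathbb F_2^n\to\mathbb F_2$ is a function $f\circ\alpha$ with $\alpha\colon\mathbb F_2^p\to\mathbb F_2^n$ affine. A class is *closed* if it contains all minors of its members. For $d\in\{1,2\}$, let $\operatorname{rk}_d f$ be the least $r$ such that
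$$f=\Gamma(q_1,\dots,q_r)$$
for some Boolean function $\Gamma$ and polynomials $q_j$ of degree at most $d$.

We need two standard facts [13, Chapters 13 and 15].

**(F1)** A nonzero polynomial of degree at most $e$ is nonzero on at least a $2^{-e}$ fraction of all vectors, and on some vector of weight at most $e$. For fixed $e$, it can be interpolated in polynomial time from its values on such vectors.

**(F2)** Let $Q$ be quadratic, and let its bilinear form $Q(x+t)+Q(x)+Q(t)+Q(0)$ have rank $2h$. Then $Q$ is a function of $2h+1$ linear forms. The coefficients
$$\widehat Q(u)=\mathbb E_z(-1)^{Q(z)+\langle u,z\rangle}$$
have absolute value $2^{-h}$ on a flat of $2^{2h}$ points and vanish elsewhere. Dickson's normal form yields this flat, and any single coefficient, in polynomial time. By summing over linear combinations, the common zeros of $R$ quadratics in a flat can therefore be counted in time $2^R$ times a polynomial.

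**Lemma 2.1.** *Let $K$ be a subspace of $\mathbb F_2^n$. Suppose that $\psi\colon\mathbb F_2^n\to\mathbb R$ satisfies*
$$\prod_{w\in\mathbb F_2^3}\psi(v+w_1h_1+w_2h_2+w_3h_3)=\psi(v)^8\tag{1}$$
*for all $v$ and all $h_1,h_2,h_3\in K$. Then on each coset of $K$, the function $\psi$ is a constant multiple of $(-1)^q$ for some quadratic $q$.*

*Proof.* Taking $h_2=h_3=0$ and exchanging $v$ with $v+h_1$ shows that $|\psi|$ is constant on each coset. Where it is nonzero, write the sign of $\psi$ as $(-1)^q$. Then (1) says that all third derivatives of $q$ vanish on the coset. ∎

## 3 Autoepistemic Logic

Formulae are built from propositions and the constants $0,1$ by means of $\oplus$, $L$ and *extra connectives* $f(\varphi_1,\dots,\varphi_n)$ with $f\in\mathcal F$. Negation and $\equiv$ are abbreviations in terms of $\oplus$ and $1$. Propositional consequence treats each $L\varphi$ as an atom.

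**Definition 3.1.** A set $\Delta$ is a *stable expansion* of $\Sigma$ if it is the set of consequences of
$$\Sigma\cup\{L\varphi\mid\varphi\in\Delta\}\cup\{\neg L\varphi\mid\varphi\notin\Delta\}.$$

The following problems take a finite set $\Sigma$ and, where applicable, a query $\varphi$. The input has size $N$ and contains at most $k$ occurrences of extra connectives in total.

- $\mathrm{EXP}_k(\mathcal F)$: decide whether $\Sigma$ has a stable expansion.
- $\mathrm{BRAVE}_k(\mathcal F)$: decide whether some stable expansion contains $\varphi$.
- $\mathrm{CAUT}_k(\mathcal F)$: decide whether all stable expansions contain $\varphi$.
- $\#\mathrm{EXP}_k(\mathcal F)$: compute the number of stable expansions.

An extra connective is given by a circuit that is promised to compute a member of $\mathcal F$. Our lower bounds use only explicitly written conjunctions, disjunctions, polynomials and counting connectives. Affine formulae can always be substituted into a connective. Closure of $\mathcal F$ adds only that the resulting function may be written down at its own size, which rules out padding.

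Let $L\varphi_1,\dots,L\varphi_m$ be the $L$-prefixed subformulae of $\Sigma$ and, if there is a query $\varphi$, of $L\varphi$. For $b\in\mathbb F_2^m$, read each $L\varphi_i$ as the constant $b_i$. Let $M(b)$ be the set of assignments to the propositions of the input that then satisfy $\Sigma$.

**Definition 3.2.** The vector $b$ is *full* if, for every $i$, we have $b_i=1$ exactly when $\varphi_i$ holds throughout $M(b)$.

**Lemma 3.3 (Niemelä [16]).** *Stable expansions correspond bijectively to full vectors. The vector of $\Delta$ has $b_i=1$ iff $\varphi_i\in\Delta$, and $\Delta$ is consistent iff $M(b)\ne\emptyset$.*

The version with a query follows by adding the tautology $L\varphi\equiv L\varphi$ to $\Sigma$. Note that a vector with $M(b)=\emptyset$ is full iff it is the all-ones vector $\mathbf 1$.

## 4 Complexity Results

In [4], Post's lattice reduces the classification to finitely many cases. Our classes need not be closed under composition, so we first prove a substitute.

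### 4.1 Classes of Unbounded Rank

**Theorem 4.1.** *Let $\mathcal F$ be closed and $d\in\{1,2\}$. Then $\operatorname{rk}_d$ is unbounded on $\mathcal F$ iff $\mathcal F$ contains all conjunctions, all disjunctions, or all polynomials of degree at most $d+1$.*

A function with $\operatorname{rk}_d f\le r$ has degree at most $dr$, and for fixed $r$ there are only $2^{O(n^d)}$ such functions in $n$ variables. Thus each of the three families has unbounded rank.

For the converse, assume throughout this subsection that $\mathcal F$ contains none of the three families, but has members $f_i\colon V_i\to\mathbb F_2$ with $\operatorname{rk}_d f_i\ge i$. As $\mathcal F$ is closed, there are $n_0\ge2$ and $t$ with the following properties.

**(A)** No $n_0$-ary member of $\mathcal F$ takes one of its values at exactly one point.

**(B)** If $\sigma$ is the sum of $t$ monomials of degree $d+1$ in disjoint variables, then $\sigma,\sigma+1\notin\mathcal F$.

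Let $(V,f)$ be an ultraproduct of the structures $(V_i,f_i)$ along a non-principal ultrafilter. Then $V$ is a vector space over $\mathbb F_2$. By Łoś's theorem, every first-order sentence true in $(V,f)$ holds in infinitely many $(V_i,f_i)$. In particular, $f\circ\alpha\in\mathcal F$ for every affine $\alpha\colon\mathbb F_2^n\to V$.

For $x\in\{0,1\}^V$, put $(T_vx)(u)=x(u+v)$. Using product topologies, define three kinds of compact Hausdorff spaces:

- $X$ is the closure of $\{T_vf\mid v\in V\}$ in $\{0,1\}^V$;
- $E$ is the closure of $\{T_v\mid v\in V\}$ in $X^X$;
- $C_n$ is the closure in $E^{\mathbb F_2^n}$ of the tuples $(T_{\alpha(w)})_w$ with $\alpha\colon\mathbb F_2^n\to V$ affine.

We call the members of $C_n$ *cubes*. Note that $C_0=E$ and $X=Ef$. The map $p\mapsto pq$ is continuous for every $q$, and so is $q\mapsto T_vq$. Hence $C_n$ is a semigroup under coordinatewise composition, and all elements of $E$ commute with all $T_v$.

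For $g\in E$ and $\mu\colon\mathbb F_2^n\to\mathbb F_2$, let $g^\mu$ be the tuple that equals $g$ where $\mu=1$ and $\mathrm{id}$ elsewhere. We use two properties of cubes.

**(C1)** If $c\in C_n$ and $\beta\colon\mathbb F_2^p\to\mathbb F_2^n$ is affine, then $c\circ\beta\in C_p$. Moreover, $g^{w_1}\in C_1$ for all $g\in E$.

**(C2)** If $g\ne\mathrm{id}$ and $g^\mu\in C_n$, then $\mu\in\mathcal F$ or $\mu+1\in\mathcal F$.

Property (C1) follows by taking limits. For (C2), choose $x\in X$ with $gx\ne x$. After translating $x$, we may assume $(gx)(0)\ne x(0)$. For $c=g^\mu$, the function $w\mapsto(c_wx)(0)$ is then $\mu$ or $\mu+1$. Approximating first $c$ and then $x$ shows that it has the form $w\mapsto f(\alpha(w)+v)$, so it lies in $\mathcal F$.

**Lemma 4.2.** *Every $C_n$ is a group.*

*Proof.* Let $e\in E$ be idempotent. The cube $e^{w_1}\cdots e^{w_{n_0}}$ equals $e^\mu$ with $\mu=w_1\lor\dots\lor w_{n_0}$. So $e=\mathrm{id}$ by (A) and (C2), and the identity is the only idempotent of $C_n$.

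The Ellis–Numakura lemma [9, Theorem 2.5] states that a nonempty compact Hausdorff semigroup in which all maps $p\mapsto pq$ are continuous contains an idempotent. Applied to $C_nc$, it gives a left inverse for each $c\in C_n$. ∎

Define
$$G_j=\{g\in E\mid g^{w_1\cdots w_j}\in C_j\}.$$
These are closed subgroups with $E=G_0=G_1\supseteq G_2\supseteq\cdots$. By (C1), $g^\mu$ is a cube whenever $g\in G_j$ and $\mu$ is a product of at most $j$ affine functions. Put $A=G_2$.

**Lemma 4.3.**

1. *$G_{d+1}$ is trivial.*
2. *$A$ is central in $E$, and $a^2=\mathrm{id}$ for all $a\in A$.*
3. *For $c\in C_3$, the coordinate $c_{111}$ lies in the subgroup generated by the other seven.*

*Proof.* Let $j\ge1$, $g\in G_j$, $p\in E$ and $\mu=w_1\cdots w_{j-1}$. Coordinatewise, we have
$$g^{\mu w_j}\,g^{\mu w_{j+1}}\,(g^{-1})^{\mu(w_j+w_{j+1})}=(g^2)^{\mu w_jw_{j+1}},\qquad [g^{\mu w_j},p^{w_{j+1}}]=[g,p]^{\mu w_jw_{j+1}}.$$
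Thus $g^2$ and the commutator $[g,p]$ lie in $G_{j+1}$. By (A) and (C2), $G_{n_0}$ is trivial. So the order of every element of $E$ is a power of two.

If $G_{d+1}$ were nontrivial, it would contain an element $g$ of order two. Then $g^\sigma$ would be a product of $t$ cubes, one for each monomial of $\sigma$. This contradicts (B) and (C2), and proves part 1. In particular $G_3$ is trivial, which gives part 2.

For part 3, let $H$ be the subgroup in question. Process the vertices $u\ne111$ in order of weight, maintaining a cube that equals $\mathrm{id}$ at all earlier vertices. Its restriction to the face $\{w\mid w\le u\}$ shows that its coordinate $g$ at $u$ lies in $G_{|u|}$. Multiply on the left by $(g^{-1})^{\mu_u}$, where $\mu_u=\prod_{u_i=1}w_i$. This clears the vertex $u$ and changes no earlier vertex. By induction, all multipliers have coordinates in $H$. At the end, the coordinate at $111$ lies in $G_3=\{\mathrm{id}\}$. Hence $c_{111}\in H$. ∎

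For a locally constant $\theta\colon X\to\mathbb R$, write $\tilde\theta(v)=\theta(T_vf)$. By compactness, $\theta$ depends on finitely many coordinates. So $\tilde\theta$ is a function of finitely many translates of $f$, and its level sets are definable in $(V,f)$ with parameters.

**Lemma 4.4.** *Let $\theta\colon X\to\mathbb R$ be locally constant.*

1. *There are only finitely many functions $\theta\circ a$ with $a\in A$, and each is locally constant.*
2. *If $\theta\circ a=\theta$ for all $a\in A$, then the periods of $\tilde\theta$ form a subspace of finite codimension.*

*Proof.* Let $h$ be a finite-valued function with closed level sets on a product $Y\times Z$ of compact spaces. Then $h$ is locally constant. By compactness of $Z$, the map $y\mapsto h(y,\cdot)$ is locally constant too, so it takes finitely many values. We apply this observation twice.

For part 1, let $h(a,p)=\theta(apf)$ on $A\times E$. Consider the compact set of cubes $c\in C_3$ with
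$$c_{000}=c_{100}=c_{010}=\mathrm{id},\qquad c_{001}=c_{101}=c_{011}.$$
The continuous map $c\mapsto(c_{110},c_{001})$ sends this set onto $A\times E$. As $G_3$ is trivial, the only preimage of $(a,p)$ is $a^{w_1w_2}p^{w_3}$, so $h(a,p)=\theta(c_{111}f)$. Each level set of $h$ is therefore the image of a compact set, and is closed. Since $p\mapsto pf$ is a quotient map from $E$ onto $X$, part 1 follows.

For part 2, let $h(p,q)=\theta(pqf)$ on $E\times E$. The cubes $c\in C_2$ with $c_{00}=\mathrm{id}$ map onto $E\times E$ by $c\mapsto(c_{10},c_{01})$. Comparison with $p^{w_1}q^{w_2}$ shows that every preimage of $(p,q)$ has $c_{11}\in Apq$. Hence $h(p,q)=\theta(c_{11}f)$, and again the level sets are closed. There are thus finitely many functions $h(T_v,\cdot)$, so $\tilde\theta$ has finitely many translates. ∎

*Proof of Theorem 4.1.* Let $\theta(x)=x(0)$, so that $\tilde\theta=f$.

If $d=1$, then $A$ is trivial. By Lemma 4.4, the periods of $f$ have some finite codimension $s$. This is a first-order property, so $\operatorname{rk}_1f_i\le s$ for infinitely many $i$, a contradiction.

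Let $d=2$. The group $A$ acts by commuting involutions on the finite-dimensional real span of the functions $\theta\circ a$. Simultaneous diagonalization gives $\theta=\psi_1+\dots+\psi_e$. Each summand $\psi$ is locally constant and satisfies $\psi(ax)=\chi(a)\psi(x)$ for some homomorphism $\chi\colon A\to\{\pm1\}$.

*Claim.* Let $c\in C_3$ and $x=c_{000}f$. If $c_wf\in Ax$ for all $w$, then every summand $\psi$ satisfies
$$\prod_w\psi(c_wf)=\psi(x)^8.\tag{2}$$

To prove the claim, choose $a_w\in A$ with $c_wf=a_wx$ for $w\ne111$. Since $A$ is a vector space over $\mathbb F_2$, interpolation gives $g_u\in A$ such that the cube $c'=\prod_{|u|\le2}g_u^{\mu_u}$ takes the value $a_w$ at these seven vertices. Each of these $\mu_u$ equals $1$ at an even number of vertices, so $\prod_wc'_w=\mathrm{id}$.

The cube with coordinates $(c'_w)^{-1}c_wc_{000}^{-1}$ fixes $x$ at seven vertices. By Lemma 4.3(3), it does so at the eighth. Hence $c_wf=c'_wx$ for all $w$, and the left side of (2) is $\chi(\prod_wc'_w)\psi(x)^8=\psi(x)^8$. This proves the claim.

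Call a cube *bad* if it violates (2) for some summand. The bad cubes form a compact set. For a bad cube $c$, some $c_wf$ lies outside the compact orbit $Ac_{000}f$. Choose a clopen neighbourhood of $c_wf$ that misses this orbit. By Lemma 4.4(1), the union of its images under $A$ is an $A$-invariant clopen set. It contains $c_wf$ but not $c_{000}f$, and the same holds for all cubes near $c$.

By compactness, finitely many $A$-invariant clopen sets suffice to separate two of the points $c_wf$ for every bad cube $c$. Let $\theta_1,\dots,\theta_l$ be their indicator functions, and let $K$ be the space of common periods of $\tilde\theta_1,\dots,\tilde\theta_l$. It is definable, and by Lemma 4.4(2) it has finite codimension $s$. If $\alpha$ maps into a single coset of $K$, then none of these sets separates the points $T_{\alpha(w)}f$, so the cube $(T_{\alpha(w)})_w$ is not bad. Thus every $\tilde\psi_j$ satisfies (1).

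The identities (1), the identity $f=\sum_j\tilde\psi_j$, and the statement that $K$ is a subspace of codimension $s$ are first-order conditions on finitely many parameters. They can therefore be met in infinitely many $(V_i,f_i)$. By Lemma 2.1, each such $f_i$ is a function of $s$ linear forms and $e2^s$ quadratics. This contradicts $\operatorname{rk}_2f_i\ge i$. ∎

### 4.2 Expansion Existence

**Theorem 4.5.** *Let $\mathcal F$ be closed, and let $k$ range over the positive integers.*

1. *If $\operatorname{rk}_1$ is bounded on $\mathcal F$, then $\mathrm{EXP}_k(\mathcal F)$ is solvable in time $2^{O(k)}N^{O(1)}$. If $\mathcal F$ has a non-affine member, ETH excludes time $2^{o(k)}N^{O(1)}$.*
2. *If $\operatorname{rk}_2$ is bounded and $\operatorname{rk}_1$ is not, then $\mathrm{EXP}_k(\mathcal F)$ is solvable in time $2^{O(k^2)}N^{O(k)}$ and is W[1]-hard with parameter $k$. Under ETH, there is a $\delta>0$ such that time $O(N^{\delta k})$ is impossible for every $k$.*
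3. *If $\operatorname{rk}_2$ is unbounded, then $\mathrm{EXP}_2(\mathcal F)$ is NP-hard.*

We prove the lower bounds first. A *product system* consists of equations $\lambda_j\lambda'_j=0$ for $1\le j\le t$, where $\lambda_j,\lambda'_j$ are affine functions of $y_1,\dots,y_n$.

3SAT reduces parsimoniously to product systems with three equations per clause. Indeed, a clause says $pqr=0$, where $p,q,r$ are the negations of its literals. With a fresh variable $u$, replace it by
$$(p+1)u=0,\qquad p(q+u)=0,\qquad ur=0.$$
The first two equations say that $u=pq$.

All our reductions guess an assignment with Gottlob's premises $y_i\equiv Ly_i$ [6].

**Lemma 4.6.** *Let $\Theta$ be a finite set of $L$-free formulae. Suppose that for every assignment $\eta$ to $y_1,\dots,y_n$, the set $M_\eta$ of models of $\Theta$ extending $\eta$ is nonempty. For a finite set $\Psi$ of formulae, let*
$$\Sigma=\{y_i\equiv Ly_i\mid 1\le i\le n\}\cup\Theta\cup\{L\psi\mid\psi\in\Psi\}.$$
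*Then all stable expansions of $\Sigma$ are consistent. They correspond bijectively to those $\eta$ for which $\Psi$ holds throughout $M_\eta$, where $L\chi$ is evaluated as true iff $\chi$ holds throughout $M_\eta$.*

*Proof.* If $b$ gives the value $0$ to a premise $L\psi$, then $M(b)=\emptyset$ and $b\ne\mathbf 1$, so $b$ is not full. Otherwise $M(b)=M_\eta$, where $\eta$ consists of the bits of the $Ly_i$. These bits automatically satisfy the condition of Definition 3.2. By induction on nesting, that condition determines every other bit as stated. ∎

**Proposition 4.7.** *Let $\mathcal F$ be closed. If it contains all conjunctions or all disjunctions, then $\mathrm{EXP}_2(\mathcal F)$ is NP-hard. If it contains all cubic polynomials, then $\mathrm{EXP}_1(\mathcal F)$ is NP-hard.*

*Proof.* Take a product system and fresh propositions $s,x_1,\dots,x_t$. Since negation is available, conjunctions and disjunctions are interchangeable. Let $\Theta$ consist of the formula
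$$\Bigl(s\land\bigwedge_j(x_j\equiv\lambda_j)\Bigr)\ \oplus\ \Bigl(\neg s\land\bigwedge_j(x_j\equiv\lambda'_j)\Bigr),$$
which uses two conjunctions of arity $t+1$. The set $M_\eta$ has two elements, with $x=\lambda(\eta)$ and $x=\lambda'(\eta)$ respectively. So $Lx_j$ evaluates to $\lambda_j(\eta)\lambda'_j(\eta)$. With $\Psi=\{\neg Lx_j\mid 1\le j\le t\}$, the stable expansions correspond to the solutions of the system.

For cubic polynomials, take $\Theta=\emptyset$ and $\Psi=\{\neg\bigoplus_jx_j\lambda_j\lambda'_j\}$. The sum is a single extra connective. It vanishes for all $x$ iff $\eta$ solves the system. ∎

**Proposition 4.8.** *Let $\mathcal F$ be closed. If it has a non-affine member, the lower bound of Theorem 4.5(1) holds. If it contains all quadratics, the lower bounds of Theorem 4.5(2) hold.*

*Proof.* A non-affine function has a nonzero second derivative, and hence has binary conjunction or disjunction as a minor. Take $\Theta=\emptyset$ and $\Psi=\{\neg(\lambda_j\land\lambda'_j)\mid 1\le j\le t\}$. This uses $k=t$ extra connectives and proves the first claim.

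For the second claim, we show that one quadratic connective enforces any constraint $(\nu_1,\dots,\nu_p)\in S$, where the $\nu_j$ are affine in $y$ and $S\subseteq\mathbb F_2^p$ is given as a list. With fresh propositions $x_0,\dots,x_p$, put
$$x_0\oplus\bigoplus_{j=1}^px_j\nu_j\ \text{ into }\Theta,\qquad \bigoplus_{u\in S}L\Bigl(x_0\oplus\bigoplus_{j:\,u_j=1}x_j\Bigr)\ \text{ into }\Psi.$$
In $M_\eta$ the propositions $x_1,\dots,x_p$ are unconstrained. The formula under $L$ therefore holds throughout $M_\eta$ iff $u=\nu(\eta)$. So the member of $\Psi$ holds iff $\nu(\eta)\in S$.

To find a clique of size $\kappa$, encode $\kappa$ vertices in binary and constrain each pair by the list of edges. This gives W[1]-hardness with $k=\binom\kappa2$.

For the ETH bound we use the familiar grouping argument (cf. [17]). Split a product system into $k$ groups of at most $\lceil t/k\rceil$ equations, and list the permitted values of the affine functions in each group. Then $N\le3^{t/k}t^{O(1)}$. For fixed $k$, time $O(N^{\delta k})$ would solve the system in time $3^{\delta t}t^{O(1)}$. This contradicts ETH for a sufficiently small $\delta$ independent of $k$. ∎

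We turn to the upper bounds. The first step recovers a decomposition from a circuit. It uses the usual regularization of polynomials [7]; see [2] for general algorithmic versions.

**Lemma 4.9.** *Fix $d\in\{1,2\}$ and $r$. From a circuit for a function $f$ with $\operatorname{rk}_df\le r$, one can compute in polynomial time a decomposition $f=\Gamma(q_1,\dots,q_{r'})$ with $\deg q_j\le d$, where $r'$ depends only on $r$.*

*Proof.* Here “bounded” means bounded in terms of $r$. Both sides of a proposed decomposition have bounded degree, so it can be verified by (F1). It thus suffices to find one after guessing boundedly many coordinates and tables of bounded size, since all guesses can be tried.

Let $d=1$, and let $\ell$ be the quotient map by the space of periods of $f$. Guess at most $r$ unit vectors whose span $T$ maps onto the quotient. The table $(f(x+t))_{t\in T}$ determines $\ell(x)$. Guess this dependence, interpolate $\ell$, and guess $\Gamma$.

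Let $d=2$. Write $f$ as a function of a tuple $\ell$ of $a$ linear forms and a tuple $Q$ of at most $r$ quadratics with $Q(0)=0$, starting from $a=0$. Put $Q_c=\langle c,Q\rangle$, and let $B_c$ be its bilinear form. If some $B_c$ with $c\ne0$ has rank below $2a+4r+4$, then $Q_c$ is a function of boundedly many linear forms. Add these to $\ell$ and drop a member of $Q$ that occurs in $Q_c$. After at most $r$ steps no such $c$ remains, and $a$ is bounded. Fourier expansion in $Q$ gives
$$f=\sum_cf_c,\qquad f_c=\gamma_c(\ell)(-1)^{Q_c},$$
where $\gamma_c$ takes values in $2^{-r}\mathbb Z\cap[-1,1]$.

Choosing a nonsingular submatrix of each $B_c$ with $c\neq0$ gives a span $T$ of boundedly many unit vectors on which all these forms have rank at least $2a+4r+4$. On $T'=T\cap\ker\ell$ they have rank at least $4r+4$. For fixed $x$ and $t\in T'$,
$$f(x+t)(-1)^{Q_c(t)}=\sum_{c'}f_{c'}(x)(-1)^{Q_{c+c'}(t)+B_{c'}(x,t)}.$$
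Take Fourier coefficients on $T'$. The term $c'=c$ contributes $f_c(x)$ to one coefficient and zero to the rest. By (F2), the other terms together contribute at most $2^{-r-2}$ in absolute value to each coefficient. Rounding to $2^{-r}\mathbb Z$ thus recovers $f_c(x)$ from the table $(f(x+t))_{t\in T}$. By guessing $T$ and this dependence, we obtain circuits for the $f_c$.

For $\psi=f_c$, the left side of (1) depends only on $\ell(v),\ell(h_1),\ell(h_2),\ell(h_3)$. Apply the case $d=1$ to its level sets. This yields a subspace $K$ of bounded codimension such that, for all $c$, replacing $h_1,h_2,h_3\in K$ by $0$ does not change the product. Hence (1) holds. Interpolate the quadratics of Lemma 2.1 on each coset of $K$. Together with the linear forms defining $K$ they determine $f$, and we guess $\Gamma$. ∎

The next step is the first Gaussian elimination of [4]. Give each occurrence of an extra connective a fresh variable for its value, and read $L\varphi_i$ as $b_i$. The premises become a linear system in the propositions and the fresh variables, whose coefficient matrix does not depend on $b$. It is solvable exactly for $b$ in some flat $D$, and its solutions are parametrized by a free vector $z$, affinely in $(z,b)$.

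Thus $M(b)=\emptyset$ for $b\notin D$. For $b\in D$, the set $M(b)$ is in bijection with
$$Z(b)=\{z\mid g_j(z,b)=f_j(\alpha_j(z,b))\text{ for each extra occurrence }f_j\},\tag{3}$$
where $g_j$ and $\alpha_j$ are affine. The value of $\varphi_i$ is $\langle v_i,z\rangle+\beta_i(b)$, with $v_i$ fixed and $\beta_i$ affine. All these data are computable in polynomial time.

The *profile* $\pi$ of a nonempty $Z(b)$ is the list of sets $\pi_i=\{\langle v_i,z\rangle\mid z\in Z(b)\}$. If $Z(b)$ has profile $\pi$, then $b$ is full iff
$$b_i=0\ \text{ whenever }\pi_i=\mathbb F_2,\qquad b_i=e+\beta_i(b)\ \text{ whenever }\pi_i=\{e\}.\tag{4}$$
These equations define a flat $S_\pi$. In the affine fragment the profile does not depend on $b$. We now have to control how it varies.

**Proposition 4.10.** *If $\operatorname{rk}_2$ is bounded on $\mathcal F$, the full vectors in a given flat $S$ can be counted in time $2^{O(k^2)}N^{O(k)}$. If $\operatorname{rk}_1$ is bounded, time $2^{O(k)}N^{O(1)}$ suffices.*

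*Proof.* By Lemma 4.9 and (3), we can write $Z(b)=\{z\mid\Gamma(q(z,b))=1\}$, where $q$ consists of $R=O(k)$ quadratics. Expand $\Gamma(u)=\sum_c\gamma_c(-1)^{\langle c,u\rangle}$ with $|\gamma_c|\le1$. Put $\rho(b)=q(0,b)$ and write
$$\langle c,q(z,b)\rangle=Q_c(z)+\langle W_cb,z\rangle+\langle c,\rho(b)\rangle.$$
Here $Q_c$ is quadratic, and the matrix $W_c$ depends linearly on $c$.

Set $v_0=0$. For $0\le i\le m$ and $e\in\mathbb F_2$, the density of $\{z\in Z(b)\mid\langle v_i,z\rangle=e\}$ equals
$$\frac12\sum_c\gamma_c(-1)^{\langle c,\rho(b)\rangle}\Bigl(\widehat Q_c(W_cb)+(-1)^e\,\widehat Q_c(W_cb+v_i)\Bigr).\tag{5}$$
This set is the support of a polynomial of degree at most $2R+1$. By (F1), its density is $0$ or at least $2^{-2R-1}$.

Let $H$ consist of all vectors $u+v_i$ such that $0\le i\le m$ and $|\widehat Q_c(u)|\ge2^{-3R-2}$ for some $c$. By (F2), we can list $H$, and $|H|\le2^{O(R)}(m+1)$. Define
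$$J(b)=\{(c,W_cb)\mid c\in\mathbb F_2^R\}\cap(\mathbb F_2^R\times H).$$
The terms of (5) with $W_cb\notin H$ sum to less than $2^{-2R-2}$ in absolute value. The remaining terms therefore decide whether the density is zero. So from the pair $(\rho(b),J(b))$ alone we can compute whether $Z(b)$ is empty and, if not, its profile.

Few such pairs are possible. The set $\{(c,W_cb)\mid c\in\mathbb F_2^R\}$ is a subspace of dimension $R$. Hence $J(b)$ belongs to the family $\mathcal J$ of intersections of $\mathbb F_2^R\times H$ with spans of at most $R$ of its elements. This family has size at most $2^{O(R^2)}(m+1)^R$.

Fix a pair $(\rho_0,J)$ that predicts a nonempty set with profile $\pi$. For each $J'\in\mathcal J$, count the vectors
$$b\in S\cap D\cap S_\pi\quad\text{with}\quad\rho(b)=\rho_0\ \text{ and }\ J(b)\supseteq J'.$$
The last condition consists of the linear equations $W_cb=u$ for $(c,u)\in J'$, and $\rho(b)=\rho_0$ consists of $R$ quadratic equations. So (F2) applies. Each count is the sum, over $J''\supseteq J'$ in $\mathcal J$, of the corresponding counts with $J(b)=J''$. Downward induction on $|J'|$ therefore gives the count with $J(b)=J$.

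Summing over $(\rho_0,J)$ counts the full vectors in $S$ with $M(b)\ne\emptyset$. Add one if $\mathbf 1\in S$ and $M(\mathbf 1)=\emptyset$, which is decided using $D$ and (5). The total time is polynomial in $N$, $2^R$ and the bound on $|\mathcal J|$.

If $\operatorname{rk}_1$ is bounded, we can take $q$ affine. Then all $W_c$ vanish and $J(b)$ does not depend on $b$, so only $\rho_0$ has to be enumerated. ∎

*Proof of Theorem 4.5.* The upper bounds follow from Proposition 4.10. The lower bound in case 1 is in Proposition 4.8. In case 2 the degree is bounded on $\mathcal F$, so $\mathcal F$ contains neither all conjunctions nor all disjunctions. By Theorem 4.1 with $d=1$ it contains all quadratics, and Proposition 4.8 applies. Case 3 follows from Theorem 4.1 with $d=2$ and Proposition 4.7. ∎

A single explicit connective can be tractable even when its rank is unbounded.

**Proposition 4.11.** *Fix $r$. Suppose the input contains one occurrence of an extra connective $f$. Suppose also that $f$ is given by a circuit for a function $f_0$ with $\operatorname{rk}_2f_0\le r$, together with the list $Y$ of all arguments on which $f$ and $f_0$ differ. Then the full vectors in a given flat can be counted in polynomial time.*

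*Proof.* In (3), write $(\alpha_1,g_1)(z,b)=Cz+\tau(b)$ with $C$ linear and $\tau$ affine. Call $b\in D$ *exceptional* if the coset $\tau(b)+\operatorname{im}C$ meets $Y\times\mathbb F_2$. The exceptional vectors form at most $2|Y|$ disjoint flats, one for each such coset. For every other $b$, replacing $f$ by $f_0$ does not affect fullness. We count these full vectors by applying Proposition 4.10 to $f_0$ and subtracting its counts on the exceptional flats.

Now fix a vector $b^*$ in an exceptional flat. On this flat, compute an affine map $z^*$ with $Cz^*(b)=\tau(b)+\tau(b^*)$. Then
$$Z(b)=Z(b^*)+z^*(b).$$
The set $Z(b^*)$ differs from its counterpart for $f_0$ by at most $2|Y|$ explicit disjoint flats. Correcting (5) by their contributions tells us whether $Z(b^*)$ is empty and gives its profile. If it is empty, a vector of the flat is full iff it is $\mathbf 1$. Otherwise, fullness is the linear system (4) with $\beta_i(b)$ replaced by $\beta_i(b)+\langle v_i,z^*(b)\rangle$. ∎

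Let $\mathrm{MOD}_q$ be the connective of unbounded arity that is true iff $q$ divides the number of true arguments.

**Corollary 4.12.** *Consider expansion existence with a fixed number $k\ge1$ of explicitly written extra connectives.*

1. *For conjunctions of unbounded arity, it is in P if $k=1$ and NP-complete if $k\ge2$.*
2. *For cubic polynomials, it is NP-complete.*
3. *For $\mathrm{MOD}_q$ with fixed $q\ge2$, it is in P if $q\in\{2,4\}$ and NP-hard otherwise.*

*Proof.* One conjunction is covered by Proposition 4.11 with $f_0=0$ and $Y=\{\mathbf 1\}$. Hardness in parts 1 and 2 is Proposition 4.7.

For membership in NP, it suffices to test the sets $\{z\in Z(b)\mid\langle v_i,z\rangle=e\}$ for emptiness in polynomial time. For a conjunction, the indicator of its equation in (3) is
$$[g_j=0]-[g_j=0,\ \alpha_j=\mathbf 1]+[g_j=1,\ \alpha_j=\mathbf 1].$$
So the size of each set is a signed sum of $3^k$ sizes of flats. For cubic polynomials, each set is the support of a polynomial of degree at most $3k+1$, and (F1) applies. These tests also decide classical implication.

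The weight of $x$ modulo $4$ is determined by the polynomials $\sum_ix_i$ and $\sum_{i<j}x_ix_j$ over $\mathbb F_2$. This gives the upper bound in part 3. For the other $q$, use the following integer identity on bits:
$$4abc=a+b+c-(a\oplus b)-(a\oplus c)-(b\oplus c)+(a\oplus b\oplus c).$$
Replace each negative term by $q-1$ copies of it. Then one $\mathrm{MOD}_q$ connective with affine arguments expresses $4\sum_jx_j\lambda_j\lambda'_j\equiv0\pmod q$. Since $q\nmid4$, this holds for all $x$ iff all products $\lambda_j\lambda'_j$ vanish. Apply Lemma 4.6 with $\Theta=\emptyset$ and this formula as the only member of $\Psi$. ∎

### 4.3 Brave and Cautious Reasoning

**Theorem 4.13.** *Theorem 4.5 and Corollary 4.12 also hold for brave reasoning and for the complement of cautious reasoning. In particular, let $\mathcal F$ be closed and fix $k\ge2$. If $\operatorname{rk}_2$ is bounded on $\mathcal F$, both reasoning problems are in P. Otherwise $\mathrm{BRAVE}_k(\mathcal F)$ is NP-hard and $\mathrm{CAUT}_k(\mathcal F)$ is coNP-hard.*

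*Proof.* Let the query be $\varphi_i$. By Lemma 3.3, it is a brave consequence iff the flat $b_i=1$ contains a full vector. It is a cautious consequence iff the flat $b_i=0$ contains none. All upper bounds therefore carry over.

The knowledge bases of Lemma 4.6 have only consistent expansions. Such a knowledge base has an expansion iff $1$ is a brave consequence, and also iff $0$ is not a cautious consequence. This transfers the lower bounds. ∎

## 5 Counting Complexity

Our algorithms count full vectors and our reductions from 3SAT preserve the number of solutions. The boundary for counting is therefore the same.

**Theorem 5.1.** *Let $\mathcal F$ be closed and fix $k\ge2$.*

- *If $\operatorname{rk}_2$ is bounded on $\mathcal F$, then $\#\mathrm{EXP}_k(\mathcal F)$ is in FP.*
- *Otherwise $\#\mathrm{EXP}_k(\mathcal F)$ is #P-hard under parsimonious reductions.*

*For explicitly written conjunctions of unbounded arity, counting is in FP with one occurrence and #P-complete with any fixed larger number.*

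*Proof.* Membership in FP follows from Propositions 4.10 and 4.11. If $\operatorname{rk}_2$ is unbounded, Theorem 4.1 makes one of the constructions of Proposition 4.7 available. By Lemma 4.6, it is a parsimonious reduction from #3SAT. For a fixed number of explicit conjunctions, the proof of Corollary 4.12 checks fullness in polynomial time, which gives membership in #P. ∎

## 6 Conclusion

The polynomial-time algorithm for affine autoepistemic logic extends to any fixed number of connectives that are functions of boundedly many quadratics. Unless $\mathrm P=\mathrm{NP}$, it extends to two occurrences from no other class closed under affine substitutions. Under ETH, the linear growth of the exponent is necessary unless the connectives are functions of boundedly many linear forms.

Two questions remain. First, we have not classified a single occurrence for all closed classes. Such a classification has to take the presentation of connectives into account, since a circuit with at most one satisfying assignment also defines a minor of a conjunction. Second, Theorem 4.1 bounds $\operatorname{rk}_2$ on a closed class in terms of one conjunction, one disjunction and one cubic polynomial that the class omits. Our proof gives no explicit bound, and it would be interesting to know its order of growth.
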